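# When Do Clauses Form a Lattice under Relative Implication?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bottom-up learning needs least generalizations to exist, and it needs them to say more than the examples do. We study which background theories $\Sigma$ can provide both under logical implication. The logic has no built-in equality, and the language has a function symbol of arity at least two that does not occur in $\Sigma$.

Suppose $\Sigma$ proves one positive and one negative ground instance of every predicate, and every finite set of clauses has a least generalization relative to $\Sigma$. Our main result is that, once the truth values of finitely many fixed ground atoms are added to $\Sigma$, every least generalization is merely equivalent to the set it generalizes. No atoms are needed if $\Sigma$ is finite and function-free, if it decides all ground atoms of its own alphabet, or if it makes some predicate a quasi-order, such as equality. In these cases the clauses form a lattice if and only if every finite set of clauses is equivalent to one clause, and in the first case this is decidable. We also show that Horn background knowledge never gives a lattice if it is consistent with a positive and a negative ground instance of some predicate, both without the unused function symbol. The case of empty $\Sigma$ answers a question of Nienhuys-Cheng and de Wolf.

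## 1. Introduction

In Inductive Logic Programming (ILP), hypotheses are often obtained by generalizing examples as cautiously as possible. Given $P(a)$ and $P(b)$, the most specific single clause implying both is $P(x)$. This *least generalization* goes beyond the examples, since it predicts $P(c)$. We would like such an operation to be defined for every finite set of clauses, and to take background knowledge into account.

Plotkin (1970) proved that least generalizations always exist under subsumption. For logical implication, Muggleton and Page (1994) obtained them for clauses that have self-saturations, and Idestam-Almquist (1995) obtained them for an approximation called T-implication. Nienhuys-Cheng and de Wolf (1996) proved that a least generalization under implication (LGI) exists whenever the set contains a non-tautologous function-free clause, and left the general case open. For least generalizations under implication relative to background knowledge $\Sigma$ (LGR's), they gave one $\Sigma$ for which existence fails, and a positive result for function-free ground literals. They concluded that a stronger generality order is paid for with fewer least generalizations. Later work is surveyed by Cerna and Kutsia (2023).

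A counterexample for one theory does not tell us whether other theories behave better. Indeed, some do. As Nienhuys-Cheng and de Wolf point out, the difficulty is that a conjunction of clauses is not a clause. Relative to a suitable $\Sigma$, however, every finite conjunction of clauses is equivalent to a clause. We call such a $\Sigma$ *conjunctive*. It guarantees LGR's, but they are of no use for induction, because they predict nothing new. Is there background knowledge that guarantees LGR's without making them trivial?

We show that essentially there is not, as soon as the language has one binary function symbol $g$ that $\Sigma$ does not mention. Call $\Sigma$ *two-sided* if it proves a positive and a negative ground instance of each predicate. Table 1 summarizes the results. Ground atoms and Herbrand models in the table refer to the alphabet of the background knowledge, which excludes $g$.

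| Satisfiable $\Sigma$, not containing $g$ | Does every finite set have an LGR? |
|---|---|
| Two-sided | only if conjunctive once finitely many fixed ground atoms are decided |
| Two-sided, with finitely many Herbrand models | iff conjunctive |
| Two-sided, with a predicate that is a quasi-order | iff conjunctive |
| Horn, consistent with some ground $P(\bar t)$ and $\neg P(\bar f)$ together | no |

Table 1: Existence of LGR's

There are three main steps. First, we give a condition on the models of $\Sigma$ that produces ground clauses without an LGR (Theorem 1). It covers Horn theories, including the empty theory. It follows that LGR's also fail for any satisfiable theory that does not mention the predicate to be learned, given two constants and a binary function symbol. Second, we prove that a two-sided theory which guarantees LGR's is conjunctive up to finitely many facts (Theorem 2). Third, we remove these facts for the two middle rows of the table (Theorem 3), and give a decision procedure for finite function-free two-sided theories (Theorem 4). As far as we know, background theories have not been classified in this way before.

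Several ingredients come from elsewhere. The *blends* of Section 3 are a version of the polymorphisms used to characterize primitive positive definability (Geiger, 1968). The closest result of that kind is due to Bodirsky, Hils and Martin (2012, Proposition 5.4), who characterize the structures in which existential positive and primitive positive definability coincide. What we add is that the mere existence of least generalizations forces such a collapse. Simulating a system of rules by one clause is familiar from the undecidability of clause implication (Schmidt-Schauss, 1988). Clauses describing large cliques were used by van der Laag and Nienhuys-Cheng (1994), and our rules remember their previous state in the manner of Bennett (1973). The new difficulty is to make such a simulation work in the presence of an arbitrary theory.

## 2. Preliminaries

We use first-order logic without built-in equality. A *clause* is a finite set of literals, read as their universally closed disjunction. Let $\mathcal C$ be the set of all clauses over an alphabet $\mathcal A$. We write $C\models_\Sigma D$ for $\Sigma\cup\{C\}\models D$.

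**Definition 1** A clause $C\in\mathcal C$ is a *generalization* of a finite $S\subseteq\mathcal C$ if $C\models_\Sigma D$ for all $D\in S$. A generalization $L$ is an *LGR* of $S$ if $C\models_\Sigma L$ for every generalization $C$. For $\Sigma=\emptyset$ we speak of an *LGI*. □

The union of finitely many clauses, standardized apart, is their greatest specialization under $\models_\Sigma$ (Nienhuys-Cheng & de Wolf, 1996, Theorem 9). Hence $\mathcal C$ is a lattice under $\models_\Sigma$ iff every finite set has an LGR. It also follows that the union of two generalizations, standardized apart, is a generalization. So if $S$ has no LGR, then every generalization of $S$ can be properly specialized to another one.

Unless stated otherwise, we assume the following.

- $\mathcal A$ contains a binary function symbol $g$. A symbol of larger arity also works, if $g(x,y)$ abbreviates $g(x,y,\ldots,y)$.
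- $\mathcal A_0\subseteq\mathcal A$ contains all predicate symbols (at least one) and a constant $0$, but not $g$.
- $\Sigma$ is a satisfiable, possibly infinite set of clauses over $\mathcal A_0$.

Herbrand models of $\Sigma$ are taken over $\mathcal A_0$. Recall that every model of a set of clauses satisfies the same ground literals as some Herbrand model of that set.

**Definition 2** A predicate $P$ is *two-sided* if $\Sigma\models P(\bar t)$ and $\Sigma\models\neg P(\bar f)$ for some tuples $\bar t,\bar f$ of ground $\mathcal A_0$-terms. The theory $\Sigma$ is *two-sided* if every predicate is. A theory $\Sigma$ is *conjunctive* if for every finite $S\subseteq\mathcal C$ there is a $C\in\mathcal C$ such that $\Sigma\cup S$ and $\Sigma\cup\{C\}$ have the same models. □

Such a $C$ is clearly an LGR of $S$. It will be convenient to work with negations of clauses.

**Definition 3** A *primitive formula* is a conjunction of literals in which some variables are existentially quantified. A quantifier-free $\mathcal A_0$-formula $\chi(\bar x)$ is *expressible* over a theory if it is equivalent in that theory to a primitive $\mathcal A_0$-formula $\rho(\bar x)$. A *choice formula* has the form
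$$\varphi(\bar x_1)\vee\ldots\vee\varphi(\bar x_m),$$
where $\varphi$ is a conjunction of $\mathcal A_0$-literals and the $\bar x_j$ are disjoint tuples of distinct variables. □

**Lemma 1** *If every quantifier-free $\mathcal A_0$-formula is expressible over $\Sigma$, then $\Sigma$ is conjunctive.*

**Proof** The negation of a finite set of clauses can be written as $\exists\bar y\,\chi(\bar u)$, where $\chi$ is a quantifier-free $\mathcal A_0$-formula and $\bar u$ is a tuple of $\mathcal A$-terms. Replace $\chi$ by an equivalent primitive formula. The negation of the resulting primitive sentence is a clause. □

**Lemma 2** *If $\Sigma$ is two-sided, then every quantifier-free $\mathcal A_0$-formula is equivalent over $\Sigma$ to an instance of a choice formula by $\mathcal A_0$-terms.*

**Proof** Take a disjunctive normal form $\chi_1\vee\ldots\vee\chi_m$. Let $\varphi$ be the conjunction of all its literal occurrences, with a new variable in every argument place. In the $j$-th copy of $\varphi$, restore the arguments of the literals from $\chi_j$. Give all other literals ground arguments for which $\Sigma$ proves them. This copy is then equivalent to $\chi_j$. □

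The next observation is used in Section 7 of Nienhuys-Cheng and de Wolf (1996).

**Lemma 3** *Let $\Gamma$ be a finite set of ground literals, and let $\neg\Gamma$ be the clause consisting of their complements. An LGR of $\{D\vee\neg\Gamma\mid D\in S\}$ relative to $\Sigma$ is an LGR of $S$ relative to $\Sigma\cup\Gamma$.*

**Proof** We have $C\models_{\Sigma\cup\Gamma}D$ iff $C\models_\Sigma D\vee\neg\Gamma$, so the generalizations are the same. Moreover, $C\models_\Sigma L$ implies $C\models_{\Sigma\cup\Gamma}L$. □

## 3. Blends of Models

Suppose $P(c)$ is true and $P(d)$ is false in one model, and the reverse holds in another. Their direct product satisfies every primitive sentence true in both, but it falsifies $P(c)\vee P(d)$. For non-Horn $\Sigma$, a product of models need not be a model. We therefore use a more general notion.

**Definition 4** A *family* consists of a set $V$ of new constants and a non-empty indexed collection $(M_i)_{i\in I}$ of models of $\Sigma$ over $\mathcal A_0\cup V$, such that every element of $\prod_iM_i$ is named by a constant in $V$. Let $\Delta$ be the set of ground literals true in all $M_i$. A *blend* of the family is a model of $\Sigma\cup\Delta$. It is *faithful* if it satisfies every ground instance of a choice formula that is true in all $M_i$. □

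Any non-empty collection of models of $\Sigma$, possibly interpreting some new constants already, becomes a family when enough names are added. A primitive sentence true in all $M_i$ is true in every blend, since its witnesses have names. For two-sided $\Sigma$, Lemma 2 shows that a faithful blend also satisfies every quantifier-free sentence true in all $M_i$.

**Lemma 4** *Let $\chi$ be a quantifier-free $\mathcal A_0$-formula and $\bar c$ a tuple of distinct constants in $V$. If every blend satisfies $\chi(\bar c)$, then there is a primitive $\mathcal A_0$-formula $\rho$ such that all $M_i$ satisfy $\rho(\bar c)$ and $\Sigma\models\forall\bar x\,(\rho\rightarrow\chi)$.*

**Proof** By compactness, $\Sigma$ and a finite part of $\Delta$ imply $\chi(\bar c)$. In the conjunction of this part, replace $\bar c$ by $\bar x$ and the other constants from $V$ by existentially quantified variables. □

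Fix a two-sided predicate $P$ of arity $r$, with $\bar t,\bar f$ as in Definition 2. We equip each family with a tuple $\bar e_X$ of constants for every $X\subseteq I$. Its value in $M_i$ is that of $\bar t$ if $i\in X$, and that of $\bar f$ otherwise. These constants belong to $V$, and are distinct from each other and from any constants $\bar c$ we started with.

**Definition 5** A set $X\subseteq I$ is *large* in a blend $M$ if $M\models P(\bar e_X)$. The blend has *finite rank* if there are ultrafilters $\mathcal U_1,\ldots,\mathcal U_k$ on $I$ such that the largeness of $X$ depends only on which of them contain $X$. □

The set $I$ is always large, and $\emptyset$ is not. Largeness need not be monotone: it could be a matter of parity, for example. If $I$ is finite, the principal ultrafilters show that every blend has finite rank.

## 4. Sets of Clauses without a Least Generalization

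In this section we turn an unfaithful blend of finite rank into a set of ground clauses without an LGR. Only $P$ needs to be two-sided here. Fix a family, a blend $M$, and a ground instance
$$\varphi(\bar a_1)\vee\ldots\vee\varphi(\bar a_m)$$
of a choice formula that is true in all $M_i$ and false in $M$. Let $\ell$ be the length of the $\bar a_j$.

### 4.1 Lifting a Blend to Terms

We code tuples by $\langle\rangle=0$ and $\langle u_1,\ldots,u_n\rangle=g(u_1,\langle u_2,\ldots,u_n\rangle)$. Write $u^+$ for $\langle u\rangle$, and identify the natural numbers with $0,0^+,0^{++},\ldots$. Put
$$\bar\pi(u)=(\langle0,1,u\rangle,\ldots,\langle0,r,u\rangle),\qquad [u]=P(\bar\pi(u)),$$
$$\bar\alpha(u)=(\langle1,1,u\rangle,\ldots,\langle1,\ell,u\rangle),\qquad \Phi(u)=\varphi(\bar\alpha(u)).$$

Suppose $\nu$ maps an algebra for the function symbols of $\mathcal A$ into a model of $\Sigma$, and commutes with the constants and function symbols of $\mathcal A_0$. Declare $Q(\bar w)$ true iff $Q(\nu(\bar w))$ is true. This *pullback* along $\nu$ is again a model of $\Sigma$, because $\Sigma$ consists of $\mathcal A_0$-clauses.

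Let $U$ be the set of ground $\mathcal A$-terms, and let $v:U\rightarrow\{0,1\}$ be given. Let $\nu_i:U\rightarrow M_i$ commute with the symbols of $\mathcal A_0$ and send

- $\bar\pi(u)$ to the value of $\bar t$ if $v(u)=1$, and to the value of $\bar f$ otherwise;
- $\bar\alpha(j)$ to the value of $\bar a_j$, for $1\le j\le m$;
- every other term with outermost symbol outside $\mathcal A_0$ to the value of $0$.

Let $N_i$ be the pullback along $\nu_i$. It satisfies $[u]$ iff $v(u)=1$, and it satisfies at least one of $\Phi(1),\ldots,\Phi(m)$.

We also use the algebra $U^I$, with coordinatewise operations. The $i$-th coordinate of $w$ is $w(i)$, and ground terms are identified with constant sequences. Regard a sequence whose members do not all have the same outermost symbol as a generator. As in Plotkin's anti-unification, every element of $U^I$ is uniquely a finite term over these generators, by induction on the depth of one coordinate. So we can speak of its subterms.

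**Lemma 5** *Let $\Theta$ be a finite set of ground literals true in every $N_i$, and let $L$ be a generalization of the ground clauses*
$$D_j=\neg\Theta\vee\neg\Phi(j)\qquad(1\le j\le m).$$
*There is a finite $T\subseteq U^I$, closed under subterms, with the following property. For every $W\subseteq U^I\setminus T$ there is a model $N$ of $\Sigma$ on the algebra $U^I$ in which*

1. *$L$ and $\Phi(1),\ldots,\Phi(m)$ are false;*
2. *$[w]$ is true iff $w\notin W$ and $X(w)=\{i\mid v(w(i))=1\}$ is large in $M$.*

**Proof** Each $N_i$ is a model of $\Sigma$ falsifying some $D_j$, so it falsifies $L$ under some assignment $\sigma_i$. Together these form an assignment $\sigma$ in $U^I$. Let $T$ consist of all subterms of the values under $\sigma$ of the terms in $L$.

To each $w\in U^I$ we assign a ground term $w^*$ over $\mathcal A_0\cup V$. The map $*$ commutes with the symbols of $\mathcal A_0$. It sends $\bar\pi(w)$ to $\bar e_{X(w)}$, and $\bar\alpha(j)$ to $\bar a_j$ for $1\le j\le m$. It sends each remaining $w$ to a name of $(\nu_i(w(i)))_{i\in I}$. By induction, $w^*$ has value $\nu_i(w(i))$ in $M_i$.

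Let $\nu(w)$ be the value of $w^*$ in $M$, and consider the pullback along $\nu$. If a literal is true at $\bar w(i)$ in every $N_i$, then the same literal with arguments $\bar w^*$ belongs to $\Delta$. It is therefore true at $\bar w$ in the pullback. Applying this to the complements of the literals of $L$, we see that $\sigma$ falsifies $L$. Each $\Phi(j)$ is false, since $M\models\neg\varphi(\bar a_j)$. Also, $[w]$ is true iff $X(w)$ is large.

Now change $\nu$ by sending $\bar\pi(w)$ to the value of $\bar f$ for each $w\in W$. Keep its values on all other elements that have no outermost symbol in $\mathcal A_0$, and extend over the symbols of $\mathcal A_0$ again. Since $T$ is closed under subterms and disjoint from $W$, nothing changes on $T$. Nothing changes on $\bar\alpha(j)$, or on $\bar\pi(w)$ for $w\notin W$. The new pullback is the required $N$. □

### 4.2 The Examples and Their Generalizations

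Now assume that $M$ has finite rank, with ultrafilters $\mathcal U_1,\ldots,\mathcal U_k$. Our generalizations will be disjunctions of many rules. The examples can switch off any small set of these rules. This forces many rules to hold, and two suitable ones generate arbitrarily large cliques. On the other hand, the $k$ ultrafilters together cannot switch off all rules. This will let us satisfy the disjunction however irregular largeness may be.

Let $K=(k+1)^m$. We identify the numbers $1,\ldots,K$, called *ports*, with the words in $\{0,\ldots,k\}^m$. For distinct ports $p,q$, let $\delta(p,q)\in\{1,\ldots,m\}$ be the first position where they differ. A set of ports is *small* if it has at most $(k+1)^{m-1}$ elements. In terms, small sets are coded by distinct numbers. Counting gives two facts.

**(P1)** No $k$ small sets cover all ports.

**(P2)** For each $1\le j\le m$, a set that is not small contains distinct $p,q$ with $\delta(p,q)=j$. Indeed, two of its words agree outside position $j$.

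A *state* is a term $\langle h,x,y\rangle$. A ground term is *good* if it is a state with $h=0$, or a state with $h=1$ and $x\neq y$. Thus $d_0=\langle0,0,0\rangle$ is good and $d_2=\langle2,0,1\rangle$ is not.

A *record* is a tuple $\langle j,s,q,d,\beta_1,\ldots,\beta_K\rangle$. We call $j,s,q$ its *header*, $d$ its *memory*, and $\beta_p$ its *slot* $p$. For each port $p$ we define two kinds of records.

- $\mathit{In}_p(j,s,\beta,\bar w)$ has header $j,s,p$ and has $\beta$ in slot $p$. The $K$ terms $\bar w$ fill the memory and the other slots.
- For $d=\langle h,x,y\rangle$, the *output* $\mathit{Out}_p(j,s',q',d,z)$ has header $j,s',q'$, memory $d$, and slots
$$\beta_p=\langle\langle h,x^+,y^+\rangle,\,0,\,0\rangle,$$
$$\beta_q=\langle\langle h^+,0,z^+\rangle,\ \langle j,x\rangle,\ \langle\delta(p,q),y\rangle\rangle\qquad(q\neq p).$$

For $n\ge2$, let $R^n_p(j,s)$ be the following clause, where $d=\langle h,x,y\rangle$:
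$$[\mathit{Out}_p(j,s',q',d,z)]\ \leftarrow\bigwedge_{1\le\lambda<\mu\le n}[\mathit{In}_p(j,s,\langle d,u_\lambda,u_\mu\rangle,\bar w_{\lambda\mu})].$$
Here $j,s,s',q',h,x,y,z$, the $u_\lambda$ and the members of the $\bar w_{\lambda\mu}$ are distinct variables. Rename them so that rules for different ports share only $j$ and $s$, and put
$$C_n=\neg\Phi(j)\vee R^n_1(j,s)\vee\ldots\vee R^n_K(j,s).$$

Let $\Theta$ consist of the following ground literals, for all $1\le j\le m$, all ports $p$ and all small sets $s$:

**(T1)** $[\mathit{In}_p(j,s,\langle d_0,0,0\rangle,\bar0)]$;

**(T2)** $\neg[\mathit{Out}_p(j,0,0,d_2,0)]$;

**(T3)** $[\mathit{In}_p(j,s,\langle d_2,0,0\rangle,\bar0)]$, provided $p\in s$.

Let $D_j=\neg\Theta\vee\neg\Phi(j)$ and $S=\{D_1,\ldots,D_m\}$. Note that $S$ does not depend on $n$.

**Lemma 6** *$C_n\models D_j$ for all $n\ge2$ and $1\le j\le m$.*

**Proof** Suppose some model satisfies $C_n$, $\Theta$ and $\Phi(j)$. For a fixed small set $s$, the clauses $R^n_p(j,s)$ share no variables, so at least one of them is true. Let $A$ be the set of ports $p$ for which $R^n_p(j,s_p)$ is true for some small set $s_p$.

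By (T2) and (T3), $R^n_p(j,s)$ is false whenever $p\in s$. If $A$ were small, taking $s=A$ would give a true rule whose port lies outside $A$, which is impossible. So by (P2), $A$ contains distinct $p,q$ with $\delta(p,q)=\delta(q,p)=j$.

Say that $p$ *holds* $\beta$ if $[\mathit{In}_p(j,s_p,\beta,\bar w)]$ is true for some ground $\bar w$, and similarly for $q$. If one of these ports holds $\langle d,u,u\rangle$ for a state $d$, we can apply its rule with all $u_\lambda=u$. Since $s'$ and $q'$ can be chosen freely, each of $p,q$ then holds its own slot of the resulting output.

By (T1), $p$ holds $\langle d_0,0,0\rangle$. Applying the rule for $p$, we find that $q$ holds
$$\langle\langle1,0,z^+\rangle,\langle j,0\rangle,\langle j,0\rangle\rangle$$
for every number $z$. Repeated use of the rule for $q$ shows that for all numbers $\lambda<\mu$, the port $q$ holds $\langle\langle1,\lambda,\mu\rangle,u,u\rangle$ for some $u$. One more use of that rule, with $z=0$, shows that $p$ holds
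$$\langle d_2,\langle j,\lambda\rangle,\langle j,\mu\rangle\rangle\qquad\text{for all }\lambda<\mu.$$
Finally, apply the rule for $p$ with $d=d_2$, $u_\lambda=\langle j,\lambda\rangle$ and $s'=q'=z=0$. Its conclusion contradicts (T2). □

### 4.3 No Generalization is Least

Define $v(u)$ by the first of the following cases that applies.

1. If $[u]$ is one of the atoms (T3), then $v(u)=1$.
2. If $u$ is a record whose third component is a port $p$, and its slot $p$ has the form $\langle d,u',u'\rangle$, then $v(u)=1$ iff $d$ is good.
3. If $u$ is any other record, then $v(u)=1$ iff its memory is good.
4. Otherwise $v(u)=0$.

**Lemma 7** *For every port $p$, every ground state $d$, and arbitrary ground values of the other arguments:*

*(a) $v(\mathit{In}_p(j,s,\langle d,u,u\rangle,\bar w))=1$ iff $d$ is good, unless $s$ codes a small set containing $p$;*

*(b) $v(\mathit{Out}_p(j,s',q',d,z))=1$ iff $d$ is good.*

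*Moreover, $\Theta$ is true in every $N_i$.*

**Proof** In (a), case 1 is excluded and case 2 applies.

For (b), let $d=\langle h,x,y\rangle$. Case 1 does not apply, since the memory is not $0$. Case 3 gives the claim directly. In case 2 with $q'=p$, the state $\langle h,x^+,y^+\rangle$ is good iff $d$ is. In case 2 with $q'\neq p$, we have $\langle j,x\rangle=\langle\delta(p,q'),y\rangle$, so $x=y$. Then $d$ is good iff $h=0$, which holds iff $\langle h^+,0,z^+\rangle$ is good.

Finally, (T1) is true by case 2, (T2) by (b), and (T3) by case 1. □

**Theorem 1 (Non-existence of LGR)** *Let $P$ be two-sided. If a blend of finite rank is unfaithful, as witnessed by a choice formula with $m$ disjuncts, then some set of $m$ ground clauses has no LGR relative to $\Sigma$.*

**Proof** Let $L$ be any generalization of the set $S$ above. Take $T$ from Lemma 5, and let $n=|T|+3$. Let $W$ consist of those elements of $U^I\setminus T$ which have the form
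$$\mathit{In}_p(j,s,\langle d,u,u'\rangle,\bar w)\quad\text{with }u\neq u',$$
and which are not outputs of any port. All arguments here, including those of outputs, range over $U^I$. Lemma 5 gives a model $N$ of $\Sigma$ in which $L$ is false. We show that $N\models C_n$. Then $C_n\not\models_\Sigma L$, so by Lemma 6, $L$ is not an LGR.

Consider any assignment in $U^I$ to the variables of $C_n$. If $j$ is one of the constant sequences $1,\ldots,m$, then $\neg\Phi(j)$ is true. So assume it is not.

For each $\mathcal U_l$, at most one small set $s^\circ$ satisfies $\{i\mid s(i)=s^\circ\}\in\mathcal U_l$. By (P1), some port $p$ lies in none of these small sets. Then
$$E=\{i\mid s(i)\text{ codes a small set containing }p\}$$
belongs to no $\mathcal U_l$, being a finite union of sets that belong to none. We show that $R^n_p$ is true under the assignment.

*Case 1: $u_\lambda=u_\mu$ for some $\lambda<\mu$.* Let $w$ be the record in the body atom for $\lambda,\mu$, and $w'$ the record in the head. Neither is in $W$. By Lemma 7, $X(w)$ and $X(w')$ agree outside $E$, so they belong to the same $\mathcal U_l$. Hence $[w]$ and $[w']$ have the same truth value, and the rule is true.

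*Case 2: the $u_\lambda$ are distinct.* Since $n-2>|T|$, we have $u_\mu\notin T$ for some $1<\mu<n$. The body records for $1,\mu$ and for $\mu,n$ both contain $u_\mu$, so they lie outside $T$.

Suppose both are outputs. In each, the last two entries of slot $p$ are distinct, so each is the output of a port other than $p$. From the first record we get $u_\mu=\langle j',y'\rangle$ for some $y'$ and some $j'\in\{1,\ldots,m\}$. From the second, whose first component is $j$, we get $u_\mu=\langle j,x'\rangle$ for some $x'$. Then $j=j'$, contrary to our assumption. So one of the two records is in $W$. Its atom is false, and the rule is true. □

### 4.4 Horn Background Knowledge and New Predicates

For Horn theories, the direct product supplies the blend we need.

**Corollary 1 (Horn background knowledge)** *Let $\Sigma$ consist of Horn clauses. If $\Sigma\cup\{P(\bar t),\neg P(\bar f)\}$ is satisfiable for some predicate $P$ and ground $\mathcal A_0$-tuples $\bar t,\bar f$, then some two ground clauses have no LGR relative to $\Sigma$.*

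**Proof** By Lemma 3, we may add the two literals to $\Sigma$. Take a model $B$ of $\Sigma$ and form a family from two copies of $B$. The product $B\times B$, with every name denoting the pair it names, satisfies $\Delta$. It satisfies $\Sigma$ because products preserve Horn clauses. So it is a blend of finite rank. It falsifies $P(\bar e_{\{1\}})\vee P(\bar e_{\{2\}})$, which is true in both copies. Now apply Theorem 1. □

In particular, take $\Sigma=\emptyset$. If the alphabet has a predicate of positive arity, two constants and a binary function symbol, then two clauses need not have an LGI. This answers the question of Nienhuys-Cheng and de Wolf.

The next corollary covers the common situation where the predicate to be learned is absent from the background knowledge. Here $g$ may occur in $\Sigma$.

**Corollary 2 (New predicates)** *Let $\mathcal A$ contain two constants and a binary function symbol, and let $\Sigma\subseteq\mathcal C$ be satisfiable. If a predicate $P$ of positive arity does not occur in $\Sigma$, then some two ground clauses have no LGR relative to $\Sigma$.*

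**Proof** Let $\mathcal C_P$ be the set of clauses with no predicate other than $P$. By Corollary 1, some ground $D_1,D_2\in\mathcal C_P$ have no LGI in $\mathcal C_P$. Suppose $L=L_P\vee L'$ is their LGR, where $L_P$ consists of the $P$-literals of $L$.

Two satisfiable sets of clauses with no common predicate are jointly satisfiable, since their Herbrand models over a common universe can be combined. Hence $L_P\models_\Sigma D_j$ implies $L_P\models D_j$. Also $\Sigma\not\models L'$, for otherwise $\Sigma\models D_j$, so both $D_j$ would be tautologies and would have an LGI.

Let $C\in\mathcal C_P$ imply both $D_j$, and let $\sigma$ replace the variables of $L$ by distinct new constants. The union of $\{C,\neg L_P\sigma\}$ and $\Sigma\cup\{\neg L'\sigma\}$ is unsatisfiable. The second set is satisfiable, so the first is not. Thus $C\models L_P$, and $L_P$ is an LGI in $\mathcal C_P$, a contradiction. □

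## 5. Background Knowledge That Guarantees Least Generalizations

We now use Theorem 1 in the other direction: if LGR's always exist, then all blends of finite rank are faithful.

### 5.1 The General Case

We first apply this to finite families, to obtain a formula for "exactly one of three". That formula then forces blends of infinite families to have finite rank as well.

**Lemma 8** *Let $\Sigma$ be two-sided, and suppose every finite set of ground clauses has an LGR. For any models $B_1,\ldots,B_k$ of $\Sigma$, there is a primitive $\mathcal A_0$-sentence $\theta$, true in all of them, such that every quantifier-free $\mathcal A_0$-formula is expressible over $\Sigma\cup\{\theta\}$.*

**Proof** Form a family from three copies of each $B_l$. In these, interpret three tuples of new constants as $(\bar t,\bar f,\bar f)$, $(\bar f,\bar t,\bar f)$ and $(\bar f,\bar f,\bar t)$, respectively. Every blend has finite rank and is therefore faithful, so in every blend exactly one of the three tuples satisfies $P$. Lemma 4 gives a primitive $\gamma(\bar x,\bar y,\bar z)$ which implies, over $\Sigma$, that exactly one of $P(\bar x),P(\bar y),P(\bar z)$ holds, and for which
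$$\theta=\gamma(\bar t,\bar f,\bar f)\wedge\gamma(\bar f,\bar t,\bar f)\wedge\gamma(\bar f,\bar f,\bar t)$$
is true in each $B_l$. In prenex form, $\theta$ is primitive.

Consider any family of models of $\Sigma\cup\{\theta\}$ and any blend of it. If $X,Y,Z$ partition $I$, with empty parts allowed, then $\gamma(\bar e_X,\bar e_Y,\bar e_Z)$ is true in all $M_i$, and hence in the blend. So exactly one of the three parts is large.

It follows that the large sets form an ultrafilter. The partition $(X,I\setminus X,\emptyset)$ shows that exactly one of a set and its complement is large. If $X\subseteq Y$ and $X$ is large, the partition $(X,Y\setminus X,I\setminus Y)$ shows that $Y$ is large. If $X$ and $Y$ are large, then neither $I\setminus X$ nor $X\setminus Y$ is large, so $X\cap Y$ is. Thus the blend has finite rank and is faithful.

Now let $\chi$ be quantifier-free and let $\bar c$ be new constants. If $\Sigma\cup\{\theta,\chi(\bar c)\}$ is unsatisfiable, then $P(\bar f)$ expresses $\chi$. Otherwise, form a family containing one model of each of its complete extensions. Every blend is faithful, and so satisfies $\chi(\bar c)$. The formula $\rho$ from Lemma 4 implies $\chi$ over $\Sigma$. Conversely, $\chi$ implies $\rho$ over $\Sigma\cup\{\theta\}$, because every complete extension is represented in the family. □

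**Theorem 2 (Triviality up to finitely many facts)** *Let $\Sigma$ be two-sided and not contain $g$. Suppose every finite set of ground clauses has an LGR relative to $\Sigma$. Then there is a finite set $F$ of ground $\mathcal A_0$-atoms such that $\Sigma\cup\Gamma$ is conjunctive for every set $\Gamma$ consisting of one of $A,\neg A$ for each $A\in F$.*

**Proof** For each Herbrand model $B$ of $\Sigma$, take $\theta_B$ from Lemma 8. Choosing ground witnesses gives a finite set $\Gamma_B$ of ground literals which is true in $B$ and implies $\theta_B$. Every model of $\Sigma$ satisfies some $\Gamma_B$. By compactness, finitely many of these sets already have this property. Let $F$ be the set of their atoms.

If $\Sigma\cup\Gamma$ is unsatisfiable, there is nothing to prove. Otherwise $\Gamma$ includes one of these finitely many $\Gamma_B$. Then every quantifier-free $\mathcal A_0$-formula is expressible over $\Sigma\cup\Gamma$, and Lemma 1 applies. □

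If there is an intended model, two-sidedness can be obtained by adding facts about it.

**Corollary 3** *Suppose there are finitely many predicates, and each has a true and a false ground instance in a Herbrand model $B$ of $\Sigma$. If $\mathcal C$ is a lattice under $\models_\Sigma$, then $\Sigma\cup\Gamma$ is conjunctive for some finite set $\Gamma$ of ground literals true in $B$.*

**Proof** Add a positive and a negative literal true in $B$ for each predicate. By Lemma 3, LGR's still exist. Apply Theorem 2 and decide $F$ according to $B$. □

### 5.2 An Exact Characterization

When $\Sigma$ can compare objects, we can bound the rank of a blend by a second use of LGR's.

**Lemma 9** *Let $\Sigma$ be two-sided and imply that some binary predicate is reflexive and transitive. If every finite set of ground clauses has an LGR, then every choice formula is expressible over $\Sigma$.*

**Proof** Take this predicate as $P$. Write $x\approx y$ for $P(x,y)\wedge P(y,x)$, and extend $\approx$ componentwise to tuples. By transitivity, $\bar x\approx\bar y$ implies $P(\bar x)\leftrightarrow P(\bar y)$.

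Suppose the choice formula $\chi$ is not expressible, and let $\bar c=(\bar c_1,\ldots,\bar c_m)$ be new constants. Then $\Sigma\cup\{\chi(\bar c)\}$ is satisfiable. Form a family containing one model of each of its complete extensions. By Lemma 4, some blend $M$ falsifies $\chi(\bar c)$. We will construct such a blend of finite rank, contradicting Theorem 1.

*A model with finitely many true atoms $[w]$.* Use Subsection 4.1 with $\bar a_j=\bar c_j$. For $y,z\in\{0,1\}$, put $v(\langle1,y,z\rangle)=y$ and $v(\langle0,y,z\rangle)=z$, and let $v$ be $0$ elsewhere. For each of these eight triples $u$, let $\Theta$ contain the literals of $\bar\pi(u)\approx\bar t$ if $v(u)=1$, and those of $\bar\pi(u)\approx\bar f$ otherwise. By reflexivity, $\Theta$ is true in every $N_i$.

Let $L$ be an LGR of the resulting $D_1,\ldots,D_m$. Lemma 5 with $W=U^I\setminus T$ gives a model $N$ of $\Sigma$ which falsifies $L$ and $\Phi(1),\ldots,\Phi(m)$, and in which $[w]$ holds for only finitely many $w$. Since $L$ is least, $N$ falsifies every generalization. Equivalently:

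$(*)$ $N$ satisfies every primitive $\mathcal A$-sentence that follows from $\Sigma\cup\Theta\cup\{\Phi(j)\}$ for each $j$.

*A new blend.* Take new constants $b_X$ for $X\subseteq I$, and write $o(X,Y,Z)=(X\cap Y)\cup(Z\setminus X)$. Let $\Psi$ consist of $\Delta$, with each $\bar c_j$ replaced by $\bar\alpha(j)$, together with the literals of
$$\bar\pi(\langle b_X,b_Y,b_Z\rangle)\approx\bar e_{o(X,Y,Z)}\qquad(X,Y,Z\subseteq I).$$

We claim that any finite part of $\Psi$ can be satisfied in any model $N'$ of $\Sigma\cup\Theta\cup\{\Phi(j)\}$, by a suitable interpretation of the new constants. Interpret $\bar c$ as $(\bar\alpha(1),\ldots,\bar\alpha(m))$. Then $\chi(\bar c)$ holds, so $N'$ satisfies the same sentences over $\mathcal A_0$ and $\bar c$ as some $M_i$. Interpret $(b_X,\bar e_X)$ as $(1,\bar t)$ if $i\in X$, and as $(0,\bar f)$ otherwise. The displayed literals become members of $\Theta$. The finite part of $\Delta$, with these ground terms in place of the $\bar e_X$, is true in $M_i$. Quantifying existentially over its new constants other than $\bar c$ gives a sentence true in $M_i$, hence in $N'$. This proves the claim.

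By $(*)$, each finite part of $\Psi$ can be satisfied in $N$. By compactness, there is a model $N^*$ of $\Psi$ and of the first-order theory of $N$. Interpreting each $\bar c_j$ as $\bar\alpha(j)$ turns $N^*$ into a blend that falsifies $\chi(\bar c)$. In this blend, $o(X,Y,Z)$ is large iff $[\langle b_X,b_Y,b_Z\rangle]$ is true.

*Its rank.* The equivalence relation on $x,x'$ defined by
$$\forall y,z\,([\langle x,y,z\rangle]\leftrightarrow[\langle x',y,z\rangle])$$
has finitely many classes in $N$, and hence in $N^*$. Write $X\equiv X'$ if, for all $Y$ and $Z$, the set $o(X,Y,Z)$ is large iff $o(X',Y,Z)$ is large. Then $\equiv$ has finitely many classes.

The maps $X\mapsto o(X,Y,Z)$ are closed under composition. They include the identity, complementation, and intersection with any fixed set. So $\equiv$ is a congruence of the Boolean algebra of subsets of $I$, and it respects largeness. The quotient is a finite Boolean algebra, whose atoms determine finitely many ultrafilters on $I$. Membership in these determines the class of $X$. Hence the blend has finite rank. □

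**Theorem 3 (Characterization of the lattice property)** *Let $\Sigma$ be two-sided and not contain $g$. Suppose that*

*(i) $\Sigma$ has finitely many Herbrand models over $\mathcal A_0$, or*

*(ii) $\Sigma$ implies that some binary predicate is reflexive and transitive.*

*Then the following are equivalent.*

1. *Every finite set of ground clauses has an LGR relative to $\Sigma$.*
2. *$\mathcal C$ is a lattice under $\models_\Sigma$.*
3. *$\Sigma$ is conjunctive.*
4. *Every disjunction of three literals, all of whose arguments are distinct variables, is expressible over $\Sigma$.*

**Proof** $3\Rightarrow2$ and $2\Rightarrow1$ are immediate.

$1\Rightarrow4$: In case (ii), use Lemmas 9 and 2. In case (i), apply Lemma 8 to all Herbrand models at once. In each of them, $\theta$ has ground witnesses. Every model of $\Sigma$ agrees with one of them on ground literals, so $\Sigma\models\theta$.

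$4\Rightarrow3$: We use the transformation of Tseitin (1968). Since $P$ takes both truth values, an atom $P(\bar y)$ with new existentially quantified variables can serve as an auxiliary propositional variable. Introduce one for each subformula of a quantifier-free $\mathcal A_0$-formula $\chi$. Then $\chi$ is equivalent over $\Sigma$ to an existentially quantified conjunction of disjunctions of three literals, with repetitions allowed. Each disjunction is an instance of one in statement 4, so it can be replaced by a primitive formula. Thus $\chi$ is expressible, and Lemma 1 applies. □

Condition (i) holds if $\Sigma$ decides every ground $\mathcal A_0$-atom, as a closed-world database does. It also holds if $\Sigma$ is finite and function-free. For this we let $\mathcal A_0$ consist of $0$ and the symbols of $\Sigma$. This preserves two-sidedness, since all other function symbols can be interpreted as constantly $0$. Condition (ii) holds whenever $\Sigma$ has an equality predicate or an ordering, with no restriction on its other clauses over $\mathcal A_0$.

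### 5.3 The Function-Free Case is Decidable

In the following theorem the background knowledge is function-free, while the clauses to be generalized may contain $g$ and other function symbols.

**Theorem 4 (Decidability)** *Given a finite function-free $\mathcal A_0$ and a finite two-sided $\Sigma$, it is decidable whether $\mathcal C$ is a lattice under $\models_\Sigma$. For each fixed $\Sigma$ for which it is, LGR's can be computed in polynomial time.*

**Proof** Up to renaming, statement 4 of Theorem 3 concerns finitely many formulas $\chi$. For each, list the Herbrand models of $\Sigma\cup\{\chi(\bar c)\}$ over $\mathcal A_0$ and the new constants $\bar c$. This is a non-empty finite list of finite structures. So it gives a family with finite $V$ and a finite, computable $\Delta$.

If $\chi$ is expressible, then $\chi(\bar c)$ holds in every blend, that is, $\Sigma\cup\Delta\models\chi(\bar c)$. Conversely, suppose this implication holds. The sentence $\rho(\bar c)$ from Lemma 4 has ground witnesses in each listed model, so it holds in every model of $\Sigma\cup\{\chi(\bar c)\}$. Hence $\rho$ expresses $\chi$. The implication is decidable by inspecting finitely many Herbrand interpretations.

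If all tests succeed, store the formulas $\rho$. The constructions in the proofs of $4\Rightarrow3$ and Lemma 1 then produce an LGR in polynomial time. □

## 6. Examples

Conjunctive theories are plentiful. Let $a,b\in\mathcal A_0$ be distinct constants. Extend the alphabet by predicates $\mathit{True}$ and $\mathit{Nand}$, and by a predicate $Q'$ for each old predicate $Q$. Add to $\Sigma$ the literals $\mathit{True}(a)$ and $\neg\mathit{True}(b)$, and the clausal forms of
$$\mathit{Nand}(x,y,z)\leftrightarrow\big(\mathit{True}(z)\leftrightarrow\neg(\mathit{True}(x)\wedge\mathit{True}(y))\big),$$
$$Q'(\bar x,y)\leftrightarrow\big(Q(\bar x)\leftrightarrow\mathit{True}(y)\big).$$
Every Herbrand model of $\Sigma$ expands to a model of the new theory. Every quantifier-free formula is equivalent to a Boolean combination of old atoms and $\mathit{True}$-atoms. It is therefore expressed by a $\mathit{Nand}$-circuit with existentially quantified wires. By Lemma 1, the new theory is conjunctive.

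The symbol $g$ cannot be omitted from Theorem 3. In a function-free language with constants $a,b,c,d$ and one unary predicate, take $\Sigma=\{P(a),\neg P(b)\}$. The clauses form a lattice, by Sections 7 and 8 of Nienhuys-Cheng and de Wolf (1996). But $\{\neg P(c),\neg P(d)\}$ is not equivalent to a clause, by the product argument at the start of Section 3.

Nor can two-sidedness be omitted. With unary predicates $P,Q$ only, take $\Sigma=\{P(x)\leftarrow P(y),\ Q(x)\leftarrow Q(y)\}$. This theory has four Herbrand models. Relative to it, clauses behave like propositional clauses in two letters, so they form a lattice. The LGR of $\{P(0),Q(0)\}$ is the empty clause, which is not equivalent to this set.

## 7. Conclusion

We asked whether background knowledge can make least generalization under implication both always defined and inductive. Given a binary function symbol that the theory does not mention, a two-sided theory that guarantees least generalizations makes them all trivial once finitely many fixed ground atoms are decided. If the theory has finitely many Herbrand models or a quasi-order, they are trivial from the start. Horn theories that allow some predicate a true and a false ground instance do not guarantee them at all.

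We have not settled whether the set $F$ in Theorem 2 can always be taken empty. Our proofs also do not cover built-in equality, or languages whose function symbols are all unary. Within the setting studied here, a learner that wants non-trivial least generalizations cannot secure them for all inputs by enriching its background knowledge. It has to restrict the language, weaken the generality order, or accept that the operation is sometimes undefined.

## References

Bennett, C. H. (1973). Logical reversibility of computation. *IBM Journal of Research and Development, 17*, 525–532.

Bodirsky, M., Hils, M., & Martin, B. (2012). On the scope of the universal-algebraic approach to constraint satisfaction. *Logical Methods in Computer Science, 8*(3). arXiv:0909.5097.

Cerna, D. M., & Kutsia, T. (2023). Anti-unification and generalization: A survey. In *Proceedings of IJCAI-23*. arXiv:2302.00277.

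Geiger, D. (1968). Closed systems of functions and predicates. *Pacific Journal of Mathematics, 27*, 95–100.

Idestam-Almquist, P. (1995). Generalization of clauses under implication. *Journal of Artificial Intelligence Research, 3*, 467–489.

Muggleton, S., & Page, C. D. (1994). Self-saturation of definite clauses. In *Proceedings of ILP-94*.

Nienhuys-Cheng, S.-H., & de Wolf, R. (1996). Least generalizations and greatest specializations of sets of clauses. *Journal of Artificial Intelligence Research, 4*, 341–363.

Plotkin, G. D. (1970). A note on inductive generalization. *Machine Intelligence, 5*, 153–163.

Schmidt-Schauss, M. (1988). Implication of clauses is undecidable. *Theoretical Computer Science, 59*, 287–296.

Tseitin, G. S. (1968). On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*.

van der Laag, P. R. J., & Nienhuys-Cheng, S.-H. (1994). Existence and nonexistence of complete refinement operators. In *Proceedings of ECML-94*.
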